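# Effective Empowerment Guarantees Reward at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that increases a person's control should also increase what that person achieves. Myers et al. (2024) formalized this by stating that the square root of effective empowerment lower bounds the average return of a Boltzmann-rational human, assuming uniformly random rewards, ergodicity, and a sufficiently long horizon. We show that their inequality fails in a two-state environment, and we find the optimal inequality to replace it. For a soft-optimal human, our bound holds in every finite MDP, at every discount factor and every level of rationality. It needs only an anti-concentration condition on the reward prior. The guaranteed return grows exponentially with empowerment, and examples match the bound up to a universal constant. We also treat humans who are Boltzmann with respect to their own unregularized action values.

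## 1 Introduction

People often want help with goals that their assistant cannot identify. Empowerment is an objective for this situation: the assistant increases the influence of the human's actions on future states and leaves the choice of future to the human [1, 2].

How much reward does this influence guarantee? Myers et al. [1] measure influence by the *effective empowerment* $\mathcal E$, a discounted sum of mutual informations between actions and future states. Let $\mathcal J$ be the average return of a human with rationality coefficient $\beta$. Their main theorem states that, under a uniform reward prior and an ergodicity assumption,
$$\mathcal E^{1/2}\le(\beta/e)\,\mathcal J\qquad\text{for }\gamma\text{ sufficiently close to }1.\tag{1}$$
When $\mathcal J$ measures reward, (1) is false (Section 4.1). When $\mathcal J$ also includes an entropy bonus, the bonus alone makes (1) true, whatever the assistant does.

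Our contribution is the optimal guarantee. If $\sigma$ measures the spread of the reward prior, a soft-optimal human earns
$$\mathcal J\ \ge\ \frac1{240}\min\left\{\beta\sigma^2\sinh^2(\mathcal E/2),\ \frac{\sigma\sinh(\mathcal E/2)}{\log(3+1/\mathcal E)}\right\}.$$
The discount factor, the mixing time and the number of actions do not appear. Only the constant $1/240$ can be improved.

For the prior of [1] on $n$ states and all $\beta\le n/\sqrt{\log(en)}$, the guarantee becomes
$$\mathcal J\ge c\,\beta\sinh^2(\mathcal E/2)/n^3 .$$
We prove this under both readings of the human model in [1], with matching examples.

## 2 Related Work

**Empowerment for Assistance.** Du et al. [2] trained assistants with a proxy for human empowerment. Myers et al. [1] introduced the objective studied here and stated (1). Their approach has been extended to language-model assistants [3], and (1) has been used to motivate empowerment as an evaluation metric [4].

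**Empowerment and Downstream Reward.** The closest later result is due to Ji et al. [5, Theorem 4.3]. Under a Gaussian reward prior, they lower bound optimal adaptation by the information between a skill, chosen once, and the future state. We treat information accumulated over an unbounded sequence of decisions interleaved with chance, and we bound what a noisy human actually earns. Our assumption covers their prior as well as that of [1].

Modirshanechi et al. [6] relate skill information to goal sensitivity. Ruiz-Serra et al. [7] bound empowerment from below by goal attainment, and show that the converse fails for general goal families. Some diversity assumption on rewards is therefore needed. Average optimal value is also the basis of the notion of power in [8].

**Information-theoretic and Martingale Tools.** We write relative entropy as an integral of $\chi^2$-like terms, a known device (see [9]). Our stopping argument is modeled on the weak-type inequality for martingale square functions [10]. The use of anti-concentration follows the small-ball method [11]. We also use standard identities for soft values [12] and performance differences [13].

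## 3 The Reward Value of Empowerment

We first fix the setting, then explain the shape of the bound, and then state it. Logarithms are natural. In the statements, $c$ and $C$ denote positive universal constants.

### 3.1 Preliminaries

Fix any stationary robot policy and absorb it into the dynamics. The human then faces an MDP with $n\ge2$ states, a finite action set $\mathcal A$, a kernel $P$, an initial distribution, and a discount $\gamma\in(0,1)$. Let $u$ be the uniform policy.

The human's reward is $R=(1-\gamma)r$, where $r\in\mathbb R^n$ is drawn from a prior with mean zero. The human follows a policy $\pi_r$ and has average return
$$\mathcal J=\mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^t r(s_t)\Big].$$
Any policy that ignores $r$ has average return zero.

**Human Models.** In [1], the policy is $\pi_r(a\mid s)\propto e^{\beta Q_r(s,a)}$, with
$$Q_r(s,a)=(1-\gamma)r(s)+\gamma\sum_{s'}P(s'\mid s,a)V_r(s').$$
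The text of [1] calls these values soft, while its displayed equations use ordinary values. We treat both cases.

- A *soft-optimal* human has $V_r(s)=\beta^{-1}\log\sum_a u(a)e^{\beta Q_r(s,a)}$. This gives the maximum-entropy policy [12].
- An *on-policy* human has $V_r(s)=\sum_a\pi_r(a\mid s)Q_r(s,a)$. These equations can have several solutions [14], and we allow any measurable selection.

**Effective Empowerment.** Let $h_t=(s_0,a_0,\dots,s_t)$. Let $s_t^+=s_{t+K}$, where $K$ is independent of everything else and $\Pr(K=k)=(1-\gamma)\gamma^k$ for $k\ge0$. Define
$$\mathcal E=\sum_{t\ge0}\gamma^tI(s_t^+;a_t\mid h_t),\qquad \bar{\mathcal E}=\sum_{t\ge0}\gamma^tI(s_t^+;a_t\mid s_t,r).$$
The first is the quantity in (1), for which the reward is hidden. The second is the average empowerment of an individual with a fixed reward.

The appendix of [1] counts the future state from time zero instead of time $t$. By convexity of relative entropy this only decreases each term, so our lower bounds also hold under that convention.

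### 3.2 Intuition for the Bound

Suppose the human makes one choice among $N$ equally large regions, so that $\mathcal E=\log N$. The average reward of a region fluctuates on a scale $\sigma\sqrt N=\sigma e^{\mathcal E/2}$, because smaller regions average over fewer states. A noisy human gains about $\beta$ times the square of this scale. An accurate human gains at least a multiple of the scale itself. These are the two branches of the bound.

In a general MDP, empowerment can accumulate through many tiny decisions, and bounding them one at a time loses factors of the horizon. Our proof instead charges all decisions to a single nonnegative supermartingale whose initial value is at most $\mathcal J$.

### 3.3 From Empowerment to Reward

We make one assumption.

**Assumption 1 (Reward Diversity).** *The vector $r$ is integrable with mean zero. There are $\sigma>0$ and a full-support distribution $b$ on states such that, for all $y\in\mathbb R$ and all $v$ with $\sum_xv(x)=0$,*
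$$\Pr\big(|\langle r,v\rangle-y|\ge\sigma\|v\|_b\big)\ge\tfrac12,\qquad\text{where }\ \|v\|_b^2=\sum_x\frac{v(x)^2}{b(x)}.$$

The *uniform prior* of [1], centered as their text specifies, is $r=z-\mathbf 1/n$ with $z$ uniform on the simplex. Here $\langle r,v\rangle$ is log-concave with variance $\|v\|_2^2/(n(n+1))$. A log-concave density of unit variance is bounded by one [15, Lemma 5.5]. So Assumption 1 holds with uniform $b$ and
$$\sigma=\frac1{4n\sqrt{n+1}}.$$
The prior of [5], with independent $r(x)\sim\mathcal N(0,1/b(x))$, satisfies it with $\sigma=2/3$.

Define the increasing function
$$\Psi(x)=\min\left\{\beta\sigma^2\sinh^2(x/2),\ \frac{\sigma\sinh(x/2)}{\log(3+1/x)}\right\},\qquad\Psi(0)=0.$$

**Theorem 1.** *Under Assumption 1, for every finite MDP, every $\gamma\in(0,1)$ and every $\beta>0$, a soft-optimal human satisfies*
$$\mathcal J\ge\Psi(\mathcal E)/240.$$
*The same holds with $\bar{\mathcal E}$ in place of $\mathcal E$.*

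The on-policy model has one more branch, which matters only for large $\beta$.

**Theorem 2.** *In the same setting, an on-policy human satisfies*
$$\mathcal J\ge c\min\left\{\Psi(\mathcal E),\ \frac{\mathcal E\wedge1}{\beta\log\big(n/(\mathcal E\wedge1)\big)}\right\}.$$
*The same holds with $\bar{\mathcal E}$ in place of $\mathcal E$.*

**Corollary 3.** *Under the uniform prior, for either human model, every $\gamma\in(0,1)$ and every $\beta\le n/\sqrt{\log(en)}$,*
$$\sinh^2(\mathcal E/2)\le C\,n^3\mathcal J/\beta.$$

Theorem 1 is proved in Appendix A. Theorem 2 and the corollary are proved in Appendix B.

## 4 Examples

Our examples address two questions: whether (1) is valid, and whether the new bounds are tight. All of them use the uniform prior.

### 4.1 Does the earlier inequality hold?

**Proposition 4.** *There is an ergodic two-state MDP in which, for either human model and every $\beta>0$, the ratio $\mathcal E^{1/2}/\mathcal J$ tends to infinity as $\gamma\to1$.*

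*Proof.* Take states and actions in $\{0,1\}$, with $s_{t+1}=a_t$. The difference $d=r(1)-r(0)$ is uniform on $[-1,1]$. In both models $Q_r(s,1)-Q_r(s,0)=\gamma(1-\gamma)d$. So in each state the human picks action 1 with probability
$$q_r=\tfrac12+\tfrac12\tanh\big(\beta\gamma(1-\gamma)d/2\big).$$
Hence $\mathcal J=\gamma\,\mathbb E[(q_r-\tfrac12)d]\le\beta(1-\gamma)/12$.

On the other hand,
$$\Pr(s_t^+=1\mid h_t,a_t)=(1-\gamma)s_t+\gamma(1-\gamma)a_t+\gamma^2\,\mathbb E[q_r\mid h_t,a_t].$$
The last term is nondecreasing in $a_t$, so the action changes this probability by at least $\gamma(1-\gamma)$. If $\beta(1-\gamma)\le1$, each action has conditional probability at least $1/4$. Pinsker's inequality then bounds each mutual information below by $\frac38\gamma^2(1-\gamma)^2$. Thus $\mathcal E\ge\frac38\gamma^2(1-\gamma)$. ∎

Counting the future state from time zero inserts a factor $\gamma^{2t}$ in the bound on each term, and the conclusion is unchanged.

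If the return includes the entropy bonus, uniform play already earns $\log|\mathcal A|/(\beta(1-\gamma))$. Since $\mathcal E\le\log n$ always (Appendix A), inequality (1) then holds for large $\gamma$ without saying anything about reward.

### 4.2 Can the new bounds be improved?

**Theorem 5.** *For either human model, there are $n$-state MDPs, with every state reachable, in which the limits of $\mathcal E$ and $\mathcal J$ as $\gamma\to1$ are as follows.*

*(a) For $\varepsilon>0$, $n\ge16e^{3\varepsilon}$ and $\beta>0$, using two actions,*
$$\mathcal E=\varepsilon,\qquad\mathcal J\le C\min\left\{\frac{\beta\sinh^2(\varepsilon/2)}{n^3},\ \frac{\sinh(\varepsilon/2)}{n^{3/2}}\right\}.$$

*(b) For integers $2\le N<n$ and $\beta\le n/4$: $\ \mathcal E=\log N$ and $\mathcal J\le8\beta N/n^3$.*

*(c) For $0<\varepsilon\le\log2$, $n\ge3$ and $\beta>0$: $\ \mathcal E\ge\varepsilon$ and $\mathcal J\le C\varepsilon/\log(3+1/\varepsilon)$.*

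The proof is in Appendix C. Parts (a) and (b) match Corollary 3 in its dependence on $n$, $\beta$ and $\mathcal E$.

Multiplying $r$ by $\lambda$ and dividing $\beta$ by $\lambda$ preserves the policies and multiplies $\sigma$, $\mathcal J$ and $\Psi$ by $\lambda$. Therefore (a), together with (c) at $n=3$, shows that Theorem 1 is optimal up to a universal constant for every triple $(\beta,\sigma,\mathcal E)$.

## 5 Discussion

Under a diverse reward prior, effective empowerment certifies average return at the discount factor actually used in training. The certificate is quadratic for small empowerment and a noisy human, and exponential for large empowerment.

**Limitations.** Theorem 1 is optimal over the class of priors in Assumption 1. For the uniform prior with $n$ prescribed and $\beta$ large, our examples cover only $\mathcal E\le\frac13\log(n/16)$. They also leave a gap of at most $\log(3+1/\mathcal E)$ when $n$ is large. For on-policy humans, some additional term in Theorem 2 is necessary (Remark 11), but we do not show that ours is the best one.

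**Safety risks.** These guarantees are averages over rewards. They do not protect each individual goal, and they do not imply that the most empowering assistant is the most rewarding one.

## A Analysis for Soft-Optimal Humans

We first replace discounting by random termination. An *episode* alternates between chance steps and decisions. The first chance step reveals $s_0$, and a decision reveals $a_t$. The next chance step either ends the episode, with probability $1-\gamma$, or reveals $s_{t+1}$. Let $\tau$ be the last time and $Y=s_\tau$ the outcome. All processes are frozen after termination.

Let $(\mathcal F_k)$ be the resulting filtration, with $\mathcal F_0$ trivial. For a process $X$, write $X^-$ and $X^+$ for its values before and after a step, and put $\Delta X=X^+-X^-$. The symbol $\sum_{\rm dec}$ denotes a sum over decisions.

A *behavior* $\mu$ draws, at each decision, an action $a_t$ and a label $f_t\in\{0,1\}$ from a law depending on the past. Both are revealed. Labels do not affect the dynamics and are needed only in Appendix B. Let $\mu_t$ be the law of $a_t$ given the past and $f_t$. Set $M_k=\Pr(Y=\cdot\mid\mathcal F_k)$ and
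$$\mathcal E(\mu)=\mathbb E\sum_{\rm dec}\mathrm{KL}(M^+\|M^-),\qquad \mathcal K(\mu)=\mathbb E\sum_{\rm dec}\log\frac{\mu_t(a_t)}{u(a_t)}.$$
Thus $\mathcal E(\mu)$ is the sum of $I(Y;\mathcal F_k\mid\mathcal F_{k-1})$ over decision steps. By the chain rule it is at most $H(Y)\le\log n$. Without labels, $\mathcal K(\mu)=\mathrm{KL}(P_\mu\|P_u)$, where $P_\mu$ is the law of the episode.

Transitions do not depend on $r$. So the mixture $\mathbb E_rP_{\pi_r}$ is the law of the behavior
$$\bar\pi(a\mid h_t)=\mathbb E[\pi_r(a\mid s_t)\mid h_t].$$
Decision $t$ occurs with probability $\gamma^t$, and given that it occurs, $Y$ is distributed as $s_t^+$. Hence
$$\mathcal E=\mathcal E(\bar\pi),\qquad\bar{\mathcal E}=\mathbb E_r\mathcal E(\pi_r),\qquad\mathcal J=\mathbb E\,r(Y).$$

Let $\rho$ be a *test reward*, drawn from the prior independently of the episode. In this appendix, $V_\rho$, $Q_\rho$ and $\pi_\rho$ are always soft-optimal. Define
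$$F_\beta=\mathbb E\,V_\rho(s_0),\qquad B(\mu)=F_\beta+\mathcal K(\mu)/\beta.$$
We will bound $\mathcal E(\mu)$ in terms of $B(\mu)$ for every behavior.

### A.1 Splitting Empowerment into Scales

For $\lambda>0$ and $y\ge0$, let $g_\lambda(y)=\lambda y/(\lambda+y)$. Its concavity gap is
$$\delta_\lambda(y,y')=g_\lambda(y)+g_\lambda'(y)(y'-y)-g_\lambda(y')=\frac{\lambda^2(y'-y)^2}{(\lambda+y)^2(\lambda+y')}.$$
Let $X$ be a nonnegative supermartingale and $T$ a stopping time. Since $g_\lambda$ and $g'_\lambda$ are nonnegative, telescoping gives
$$\mathbb E\Big[\sum_{k>T}\delta_\lambda(X_{k-1},X_k)\ \Big|\ \mathcal F_T\Big]\le g_\lambda(X_T)\le X_T\quad\text{on }\{T<\infty\}.\tag{2}$$
For $w>0$, put
$$d_w=\sum_x\delta_{wb(x)}\big(M^-(x),M^+(x)\big),\qquad\ell(w)=\mathbb E\sum_{\rm dec}d_w.$$

**Lemma 6.** *We have $\mathcal E(\mu)=\int_0^\infty\ell(w)\,dw/w$. For every stopping time $T$,*
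$$\mathbb E\sum_{\text{steps after }T}d_w\le\frac w{1+w}\Pr(T<\infty).\tag{3}$$
*At every step,*
$$d_w\le\min\left\{\frac{\|\Delta M\|_b^2}{w},\ \frac{\sqrt3\,\|\Delta M\|_b}{\sqrt{1+w}}\right\}.\tag{4}$$

*Proof.* We have $\int_0^\infty-g_\lambda''(y)\,d\lambda/\lambda=1/y$. Taylor's formula therefore gives
$$\int_0^\infty\delta_\lambda(y,y')\frac{d\lambda}\lambda=y'\log(y'/y)-y'+y.$$
Summing over coordinates and decisions proves the first claim.

For (3), apply (2) to each coordinate of $M$. By Jensen's inequality,
$$\sum_xg_{wb(x)}(M(x))=\sum_xb(x)\,g_w\big(M(x)/b(x)\big)\le g_w(1)=\frac w{1+w}.$$

For (4), the formula for $\delta_\lambda$ gives $\delta_\lambda\le(y'-y)^2/\lambda$, which is the first bound. Since $0\le g_\lambda'\le1$, we also have $d_w\le\|\Delta M\|_1\le\min\{2,\|\Delta M\|_b\}$. Combining these,
$$d_w^2\le\|\Delta M\|_b^2\min\{1,2/w\}\le3\|\Delta M\|_b^2/(1+w).\qquad∎$$

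### A.2 Connecting Each Scale to Reward

At a decision, define
$$\zeta(\rho)=\frac1\beta\log\frac{\mu_t(a_t)}{\pi_\rho(a_t\mid s_t)}.$$
For fixed $\rho$, let $G_k(\rho)$ be the conditional expectation, given $\mathcal F_k$, of the sum of $\zeta(\rho)$ over decisions after step $k$. This sum is integrable, because $\mathbb E\tau<\infty$ and its terms have bounded conditional absolute means.

**Lemma 7.** *Each $G(\rho)$ is a nonnegative supermartingale, and $\mathbb E_\rho G_0(\rho)=B(\mu)$. At every decision,*
$$\Delta G(\rho)+\zeta(\rho)=Z-\langle\rho,\Delta M\rangle,\tag{5}$$
*where $Z$ does not depend on $\rho$.*

*Proof.* The conditional mean of each $\zeta(\rho)$ is an average of relative entropies, and so is nonnegative. This proves the first claim.

Let $U(\rho)$ equal $V_\rho(s_t)$ before decision $t$, $Q_\rho(s_t,a_t)$ after it, and $\rho(Y)$ after termination. Start it at $U_0(\rho)=\mathbb E_{s_0}V_\rho(s_0)$. This process is bounded by $\|\rho\|_\infty$, and its increments at chance steps have conditional mean zero. At decisions,
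$$\zeta(\rho)=\frac1\beta\log\frac{\mu_t(a_t)}{u(a_t)}-\Delta U(\rho).$$
Let $\mathcal K_k$ be the conditional expected sum of $\log(\mu_t(a_t)/u(a_t))$ over decisions after step $k$. Telescoping $U$ gives
$$G_k(\rho)=\mathcal K_k/\beta+U_k(\rho)-\langle\rho,M_k\rangle.\tag{6}$$
Since $\mathbb E\rho=0$, this yields $\mathbb E_\rho G_0(\rho)=B(\mu)$. It also yields (5), with $Z=\beta^{-1}\big(\Delta\mathcal K+\log(\mu_t(a_t)/u(a_t))\big)$. ∎

**Lemma 8.** *For every behavior $\mu$ and every $w>0$,*
$$\ell(w)\le B(\mu)\left[\frac{40}{\beta\sigma^2w}+\frac{60}{\sigma\sqrt{1+w}}\right].$$

*Proof.* Write $B=B(\mu)$ and fix $\lambda>0$. The process $W=\mathbb E_\rho G(\rho)$ is a nonnegative supermartingale with $W_0=B$. Let $T$ be the first $k\ge0$ with $W_k>\lambda/4$. The maximal inequality gives $\Pr(T<\infty)\le4B/\lambda$. By (3), the decisions after $T$ contribute at most
$$\frac{4B}\lambda\cdot\frac w{1+w}\tag{7}$$
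to $\ell(w)$.

To handle the other decisions, assign each decision the nonnegative charge
$$A(\rho)=4\,\delta_\lambda\big(G^-(\rho),G^+(\rho)\big)+\frac{e^{-\beta\zeta(\rho)}-1+\beta\zeta(\rho)}\beta.$$
By (2), the first terms have expected sum at most $4G_0(\rho)$. The conditional mean of $e^{-\beta\zeta(\rho)}$ is at most one, so the second terms have expected sum at most $G_0(\rho)$. Hence
$$\mathbb E\sum_{\rm dec}\mathbb E_\rho A(\rho)\le5B.\tag{8}$$

Write $\xi(\rho)=\Delta G(\rho)+\zeta(\rho)$, and recall that $e^{-y}-1+y\ge y^2/(2+|y|)$ for all real $y$. Whenever $G^-(\rho)\le\lambda$,
$$A\ \ge\ \frac{(\Delta G)^2}{2\lambda+|\Delta G|}+\frac{\zeta^2}{2/\beta+|\zeta|}\ \ge\ \frac{\xi^2}{2\lambda+2/\beta+|\xi|}.$$
The last step uses Cauchy–Schwarz, the bound $|\xi|\le|\Delta G|+|\zeta|$, and the monotonicity of $y\mapsto y^2/(a+y)$ on $[0,\infty)$ for $a>0$.

Now fix an episode and a decision with $W^-\le\lambda/4$, and put $D=\|\Delta M\|_b$. Markov's inequality gives $\Pr_\rho(G^-(\rho)>\lambda)\le1/4$. Equation (5) and Assumption 1 give $\Pr_\rho(|\xi(\rho)|\ge\sigma D)\ge1/2$. Therefore
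$$\mathbb E_\rho A(\rho)\ge\frac14\cdot\frac{\sigma^2D^2}{2\lambda+2/\beta+\sigma D}.$$
Together with the two bounds in (4), this gives
$$d_w\le4\,\mathbb E_\rho A(\rho)\left[\frac{2\lambda+2/\beta}{\sigma^2w}+\frac{\sqrt3}{\sigma\sqrt{1+w}}\right].$$
This applies to every decision up to and including step $T$.

Sum using (8), add (7), and choose $\lambda=\sigma w/(3\sqrt{1+w})$. The claim follows because $40/3+20\sqrt3+12<60$. ∎

**Lemma 9.** *Every behavior satisfies $B(\mu)\ge\Psi(\mathcal E(\mu))/240$. The same inequality holds between the averages of $B(\mu)$ and $\mathcal E(\mu)$ over any distribution on behaviors.*

*Proof.* Split the integral in Lemma 6 at $w$. Use (3) with $T=0$ below $w$, and Lemma 8 above $w$. Writing $E=\mathcal E(\mu)$ and $B=B(\mu)$, we get
$$E\le\log(1+w)+B\left[\frac{40}{\beta\sigma^2w}+\frac{120}\sigma\operatorname{arsinh}(w^{-1/2})\right].$$
This inequality is affine in $(E,B)$, so it also holds for averages.

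Assume $E>0$. Put $\eta=\sinh(E/2)$ and take $w=(e^E-1)/2=e^{E/2}\eta$. Then
$$E-\log(1+w)=-\log\frac{1+e^{-E}}2\ge\frac{1-e^{-E}}2=e^{-E/2}\eta.$$
It follows that
$$1\le B\left[\frac{40}{\beta\sigma^2\eta^2}+\frac{120\,L}{\sigma\eta}\right],\qquad L=e^{E/2}\operatorname{arsinh}(w^{-1/2}).$$

If $E\ge1$, then $L\le\sqrt{2/(1-e^{-1})}<\frac53\log3$. If $E\le1$, then $w\ge E/2$, so
$$L\le\sqrt e\,\log\big(1+2\sqrt{2/E}\big)\le\tfrac53\log(3+1/E).$$
In both cases the bracket is at most $(40+200)/\Psi(E)$. ∎

*Proof of Theorem 1.* Take $\mu=\pi_r$ and $\rho=r$ in (6). Then $G_0=0$, and averaging over $r$ gives
$$\mathcal J=F_\beta+\mathbb E_r\mathcal K(\pi_r)/\beta=\mathbb E_rB(\pi_r).\tag{9}$$
By convexity of relative entropy, $\mathcal K(\bar\pi)\le\mathbb E_r\mathcal K(\pi_r)$, so $B(\bar\pi)\le\mathcal J$. Apply Lemma 9 to $\bar\pi$ and to the family $(\pi_r)$. ∎

## B Analysis for On-Policy Humans

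Identity (9) is not available for on-policy humans. Their return instead controls the squared Hellinger distance
$$\mathsf H(\mu)=\sum_{\text{episodes}}\big(\sqrt{P_\mu}-\sqrt{P_u}\big)^2.$$
After a truncation, this is enough.

**Lemma 10.** *For every unlabeled behavior $\mu$, there are a behavior $\nu$ and a probability $p\le4\mathsf H(\mu)$ such that*
$$\mathcal K(\nu)\le15\,\mathsf H(\mu),\qquad\mathcal E(\mu)\le\mathcal E(\nu)+p\log(en/p).$$

*Proof.* Let $\Lambda_t=\prod_{j\le t}\mu_j(a_j)/u(a_j)$, with $\Lambda_{-1}=1$. Let $T$ be the first $t\le\tau$ with $\Lambda_t>4$, and set $p=P_\mu(T<\infty)$. The process $\Lambda$ is the likelihood-ratio martingale under $P_u$. By Jensen's inequality,
$$\mathsf H(\mu)\ge\mathbb E_u\big[(\sqrt{\Lambda_T}-1)^2;\,T<\infty\big]\ge\tfrac14\mathbb E_u[\Lambda_T;\,T<\infty]=p/4.$$

Define $\nu$ to follow $\mu$ before $T$. At $T$, it discards the proposed action, emits label 1, and draws a uniform action. It acts uniformly from then on. All other labels are 0.

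*The cost of $\nu$.* Let $\theta_t$ be the conditional probability of label 1 at decision $t$. Before $T$, the action law of $\nu$ is $\mu_t/(1-\theta_t)$ on the accepted actions. Thus
$$\mathcal K(\nu)=\mathbb E_\mu\log\Lambda_{(T-1)\wedge\tau}+\mathbb E_\mu\sum_{t\le T\wedge\tau}(1-\theta_t)\log\frac1{1-\theta_t}.$$
The second term is at most $\mathbb E_\mu\sum_{t\le T\wedge\tau}\theta_t=p$. The event $\{T<\infty\}$ contributes at most $p\log4$ to the first term. The rest of the first term equals
$$\mathbb E_u[\Lambda_\tau\log\Lambda_\tau-\Lambda_\tau+1;\,T=\infty]+P_u(T<\infty)-p.$$
Here $P_u(T<\infty)\le p/4$. For $0\le y\le4$, the inequality $\log y\le2(\sqrt y-1)$ gives
$$y\log y-y+1\le(2\sqrt y+1)(\sqrt y-1)^2\le5(\sqrt y-1)^2.$$
Hence $\mathcal K(\nu)\le5\mathsf H(\mu)+(1+\log4)p\le15\mathsf H(\mu)$.

*The empowerment of $\nu$.* Couple the two episodes so that they agree before decision $T$ and then continue independently. Let $Y$ and $Y'$ be their outcomes, and let $(\mathcal F_k)$ be the filtration of the $\mu$-episode. At each decision step,
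$$I(Y;\mathcal F_k\mid\mathcal F_{k-1})\le I(Y';\mathcal F_k\mid\mathcal F_{k-1})+I(Y;\mathcal F_k\mid\mathcal F_{k-1},Y').$$
Up to and including $T$, the action of $\mu$ affects $Y'$ only through the label and action of $\nu$. After $T$, it is conditionally independent of $Y'$. By data processing, the first terms sum to at most $\mathcal E(\nu)$.

By the chain rule, the second terms sum to at most $H(Y\mid Y')$. Since $Y=Y'$ on $\{T=\infty\}$, this is at most $h(p)+p\log n\le p\log(en/p)$, where $h$ is the binary entropy. ∎

*Proof of Theorem 2.* For an on-policy human, the Boltzmann form of $\pi_r$ gives two identities at each state:
$$V_r=\frac1\beta\log\sum_au(a)e^{\beta Q_r(\cdot,a)}+\frac{\mathrm{KL}(\pi_r\|u)}\beta,$$
$$V_r-\sum_au(a)Q_r(\cdot,a)=\frac{\mathrm{KL}(\pi_r\|u)+\mathrm{KL}(u\|\pi_r)}\beta.$$
The soft Bellman operator is a monotone contraction. So the first identity shows that $V_r$ dominates the soft-optimal value, and $F_\beta\le\mathcal J$.

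Telescope the second identity along an episode of $u$ and average over $r$. Uniform play has average return zero, so
$$\beta\mathcal J\ge\mathbb E_r\mathrm{KL}(P_u\|P_{\pi_r})\ge\mathbb E_r\mathsf H(\pi_r)\ge\mathsf H(\bar\pi).$$
Applying Lemma 10 to $\bar\pi$ gives $B(\nu)\le16\mathcal J$ and $p\le4\beta\mathcal J$.

Put $x=\mathcal E\wedge1$, which we may assume is positive, and $L=\log(n/x)\ge\log2$. Let $C_0$ be a large universal constant. If $4\beta\mathcal J>x/(C_0L)$, the theorem holds. Otherwise
$$p\log(en/p)\le\frac x{C_0L}\big(L+1+\log(C_0L)\big)\le\frac x2.$$
Then $\mathcal E(\nu)\ge\max\{\mathcal E/2,\ \mathcal E-1/2\}$, so $\Psi(\mathcal E(\nu))\ge c\,\Psi(\mathcal E)$. Lemma 9 now gives the claim.

For $\bar{\mathcal E}$, apply Lemma 10 to each $\pi_r$ and average. The function $p\log(en/p)$ is concave, so the same argument works with the averaged form of Lemma 9. ∎

*Proof of Corollary 3.* Put $x=\mathcal E\wedge1$ and $\eta=\sinh(\mathcal E/2)$. Since $\mathcal E\le\log n$, we have $\eta\le x\sqrt n/2$. Thus $\beta\sigma\eta\le x/(8\sqrt{\log(en)})$.

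Also $x\log(3+1/\mathcal E)\le\log4$ and $x\log(n/x)\le\log(en)$. Hence $\beta\sigma^2\eta^2$ is the smallest term in both theorems. ∎

## C Constructions for Tightness

In each construction for Theorem 5, absorption occurs within a bounded number of steps. Unused states form an initial path on which actions have no effect. Backward induction determines the policies uniquely, and all quantities extend continuously to $\gamma=1$. We compute at that limit.

We use three facts.

First, a soft-optimal human satisfies
$$\mathcal J\le2F_{2\beta}.\tag{10}$$
Indeed, (6) and $G_0\ge0$ give $F_\beta\ge0$ when $\mu=u$. At coefficient $2\beta$, with $\mu=\pi_r$ and $\rho=r$, they give $F_{2\beta}\ge\mathcal J-\mathbb E_r\mathcal K(\pi_r)/(2\beta)$. By (9), the right side is $(\mathcal J+F_\beta)/2$.

Second, we can write $z=X/S$, where the $X_i$ are independent unit exponentials and $S=\sum_iX_i$ is independent of $z$. In particular,
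$$r=\mathbb E[(X-\mathbf 1)/n\mid z].\tag{11}$$

Third, for $n\ge3$, every smooth $L$-Lipschitz function $f$ on $\mathbb R^n$ satisfies
$$\operatorname{Var}f(r)\le\frac{24L^2}{(n-1)(n-2)}.\tag{12}$$
To see this, use the Poincaré inequality $\operatorname{Var}\phi(X)\le4\mathbb E\|\nabla\phi(X)\|_2^2$ for product exponential measure [16]. The function $\phi(X)=f(X/S-\mathbf 1/n)$ has squared gradient norm at most $2L^2S^{-2}(1+n\|z\|_2^2)$. Finally, $\mathbb ES^{-2}=1/((n-1)(n-2))$ and $n\,\mathbb E\|z\|_2^2\le2$.

*Proof of Theorem 5(a).* Set
$$k=\lfloor\varepsilon/\log2\rfloor+1,\qquad p=\frac\varepsilon{k\log2},\qquad m=\lfloor n/8^k\rfloor-1.$$
Then $n\ge2\cdot8^k$ and $8^km\ge n/3$. Checking $k=1$ and $k\ge2$ separately gives $p2^{k/2}\le6\sinh(\varepsilon/2)$.

The absorbing states are one sink and a set of leaves indexed by $\{0,1\}^{k\times3}\times\{1,\dots,m\}$. At stage $j=1,\dots,k$, chance draws $i_j$ uniformly from $\{1,2,3\}$, and the human then picks $a_j\in\{0,1\}$. The state records all draws and choices so far.

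After stage $k$, the process enters the sink with probability $1-p$. Otherwise it enters a uniform leaf among those whose bit $(j,i_j)$ equals $a_j$ for every $j$. There are $3(6^k-1)/5\le8^k-2$ decision states, so the construction fits in $n$ states.

*Empowerment.* Fix a stage $j$ and an index $i$. Flip bit $(j,i)$ in all leaves, and flip $a_j$ wherever $i_j=i$. This symmetry fixes every history before the decision at stage $j$. The prior is exchangeable, so $a_j$ is uniform given the history.

A leaf reveals $a_j$ and the sink reveals nothing. So each stage contributes $p\log2$, and $\mathcal E=\varepsilon$.

*Return.* At a decision state with action values $Q_0,Q_1$ and gap $\Gamma=Q_1-Q_0$,
$$V=\frac{Q_0+Q_1}2+\frac1\beta\chi(\beta\Gamma/2).\tag{13}$$
Here $\chi(y)=\log\cosh y$ for a soft-optimal human and $\chi(y)=y\tanh y$ for an on-policy human. In both cases $0\le\chi(y)\le\min\{y^2,|y|\}$ and $|\chi'|\le6/5$. (In the second case, the maximum of $\chi'$ is the positive root of $y\tanh y=1$.)

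Thus $\nabla_rV$ is a combination of $\nabla_rQ_0$ and $\nabla_rQ_1$. The weights sum to one, and their absolute values sum to at most $6/5$. The sink coordinate therefore cancels in $\nabla\Gamma$. At stage $j$, the leaf coordinates satisfy
$$|\nabla Q_a|\le p(6/5)^{k-j}\,q.$$
Here $q$ is the leaf distribution, conditional on avoiding the sink, when later actions are chosen in proportion to the absolute weights.

The quantity $\|q\|_2^2$ is the probability that two independent continuations reach the same leaf. Condition on their draws and choices. A row of three bits then agrees with probability $1/8$ if the two indices differ, and with probability at most $2/8$ if they coincide. After stage $j$, the indices coincide independently with probability $1/3$. Hence
$$\|q\|_2^2\le\frac{2^j(4/3)^{k-j}}{8^km},\qquad\|\nabla\Gamma\|_2^2\le\frac{12p^22^k}n\Big(\frac{24}{25}\Big)^{k-j}.$$

By symmetry $\mathbb E_r\Gamma=0$. With $\omega=\sinh(\varepsilon/2)/n^{3/2}$, inequality (12) gives
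$$\mathbb E_r\Gamma^2\le C\omega^2(24/25)^{k-j}.$$
Average (13) over $r$ and sum over stages. Absorbing states have mean value zero, so the mean initial value is at most $C\min\{\beta\omega^2,\omega\}$.

For an on-policy human this value is $\mathcal J$. For a soft-optimal human it is $F_\beta$, and (10) finishes the proof. ∎

*Proof of Theorem 5(b).* Use one decision with $N$ actions. Each leads uniformly into its own block of $m=\lfloor(n-1)/N\rfloor\ge n/(2N)$ absorbing states. The two human models have the same policy, and symmetry gives $\mathcal E=\log N$.

Put $y=2\beta/(nm)\le1/2$. By (10), (11) and Jensen's inequality,
$$\mathcal J\le\frac m\beta\log\mathbb Ee^{y(X_1-1)}=\frac m\beta\big(-\log(1-y)-y\big)\le\frac{my^2}\beta\le\frac{8\beta N}{n^3}.\qquad∎$$

*Proof of Theorem 5(c).* Use one decision and two absorbing states $x,y$. One action leads to $x$, and $m$ actions lead to $y$. With $d=r(x)-r(y)$, the probability of reaching $x$ is
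$$q_m=\mathbb E\frac{e^{\beta d}}{e^{\beta d}+m}.$$
We have $\mathcal E=h(q_m)$. Since $\mathbb Er(y)=0$ and $d\le1$, we also have $\mathcal J\le q_m$.

Now $q_1=1/2$, $q_m\downarrow0$, and $q_{m+1}\ge q_m/2$. Choose the largest $m$ with $h(q_m)\ge\varepsilon$. Then $h(q_m/2)<\varepsilon$, which implies $q_m\le C\varepsilon/\log(3+1/\varepsilon)$. ∎

**Remark 11.** No bound of the form $\mathcal J\ge c\,\Psi(\mathcal E)$ holds for all on-policy humans.

Take a start state and absorbing states $x,y$, with $d=r(x)-r(y)$. The action *quit* leads to $y$. The action *try* leads to $x$ with probability $\alpha=\beta^{-2}$ and otherwise stays at the start. At $\gamma=1$, the probability $q$ of trying solves
$$\log\frac q{1-q}=\frac{\beta d\alpha}{1-q+q\alpha}.$$
Fix a small $\varepsilon>0$ and let $\beta$ be large. The intermediate value theorem gives a solution in $(1/3,2/3)$ for every $d$. It gives another above $1-\alpha^2$ for every $d\in[\varepsilon,2\varepsilon]$. The sign changes are strict, so both solutions persist for $\gamma$ near 1.

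Select the second solution exactly when $d\in[\varepsilon,2\varepsilon]$, an event of probability $\Theta(\varepsilon)$. Let $\gamma\to1$ and then $\beta\to\infty$. Up to vanishing error, the outcome is $x$ exactly on this event. So $\mathcal J=O(\varepsilon^2)$.

The first $\lceil\beta\rceil$ decisions determine the outcome up to vanishing error, while the chance steps among them have vanishing total entropy. By the chain rule, $\mathcal E\ge H(Y)-o(1)$, which is of order $\varepsilon\log(1/\varepsilon)$. Hence $\Psi(\mathcal E)\ge c\,\varepsilon$, and $\mathcal J/\Psi(\mathcal E)$ can be made arbitrarily small.
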